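\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{An interval data-rate theorem for control under\\
  time-varying rates and channel blackouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper asks when a prescribed worst-case performance can be
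  maintained across a channel whose rate varies arbitrarily and may
  drop to zero. We consider error-free slotted channels and
  discrete-time linear time-varying plants with a known model, bounded
  disturbances and exact measurements. To each time interval we attach
  a \emph{data demand}, a log-determinant computed by a Riccati
  recursion. We show that a bound on the estimation error can be met
  if and only if the demand of every interval is at most its data
  capacity, up to an arbitrarily small rate slack $\eps$ and a factor
  in the error that depends only on $\eps$ and the state
  dimension~$n$. Necessity holds even if the whole channel evolution
  is known in advance. Sufficiency is achieved by one
  earliest-deadline-first coder that knows the plant and the target,
  but nothing about future rates or blackouts. Over $T$ slots with
  bounded packet sizes, the test locates the optimal error within a
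  factor polynomial in $T$ for fixed~$n$. The results carry over to
  control when a state feedback that tolerates estimation errors is
  available. For time-invariant nonlinear plants with a bounded,
  uniformly continuous Jacobian, a positive expansion rate and small
  disturbances, we obtain a similar test that involves only $n$ volume
  growth rates.
\end{abstract}

\section{Introduction}

The data-rate theorem decides stabilizability by comparing two
numbers, the entropy rate of the plant and the capacity of the
channel. Two numbers are not enough when the channel is shared, jammed
or fading and a performance bound has to hold at every instant. It
then matters when each bit can be sent and which direction of the
state it describes. \citet{TFC} posed this problem for channels with
blackouts and introduced the data capacity of a time interval to
describe what the channel supplies. This paper identifies the matching
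description of what the plant requires. Up to losses that we quantify,
comparing the two on each interval decides the problem, and advance
knowledge of the channel is not needed to solve it.

\emph{Literature review:} The classical results \citep{TM,NE} treat
time-invariant plants and constant rates. They have been extended to
moment stability under random rates \citep{MDE,MFDN,MCF}, to
time-varying plants \citep{BJ}, and to nonlinear plants, where the
restoration entropy is the rate above which the estimation error can
be kept proportional to its initial value \citep{MP,KMP}. These works
identify asymptotic thresholds. They do not determine the error that
is attainable on a given channel evolution. \citet{SM} show that the
modes of a vector plant call for different priorities. Trade-offs
between rate and cost are known for stochastic plants in terms of
average rates \citep{TKPM,KH,ACK}, and for an $H_\infty$ criterion
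with a converse for scalar plants \citep{MKH}. For scalar
Gauss--Markov dynamics, \citet{KKKH} treat time-varying rates with a
scheme that does not use the future ones. In that case there is no
direction to choose. For time-invariant plants under
denial-of-service, sufficient conditions for stability are given by
\citet{DPT} and, with finite rates, by \citet{FCITD}. The closest work
to ours is that of \citet{TFC}. It gives an event-triggered design
that meets an exponential performance bound for a time-invariant,
disturbance-free plant in continuous time, when the channel is known
up to the end of the next blackout. Its conditions are only
sufficient, and it lists conservatism, disturbances, stochastic
channels and the information pattern of the encoder as open
directions. We address these in a slotted model.

Our methods draw on three other areas. A set of preemptible jobs is
schedulable exactly when no interval is overloaded, and
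earliest-deadline-first then finds a schedule \citep{Horn,BMR}. We
measure uncertainty with the functional of \citet{Wills} and
\citet{Hadwiger}, whose role in universal coding is developed by
\citet{Mourtada}. Cutting a convex set so as to reduce its intrinsic
volumes is an idea from contextual search \citep{PLS}. Finally, our
weights follow the rules for sleeping experts \citep{FSSW} and for
sharing weight over time \citep{HW}.

\emph{Statement of contributions:} We consider linear time-varying
plants with a known model and bounded disturbances, connected to an
error-free channel with arbitrary alphabet sizes. Our first
contribution is the data demand $\Hc_\gamma(s,t)$ of an interval
$[s,t]$ at error level $\gamma$, and its comparison with the data
capacity $\Dc(s,t)$. For every $\eps\in(0,1]$ and $b\ge0$,
Theorems~\ref{thm:nec} and~\ref{thm:suf} give
\begin{align*}
  \text{error $\gamma$ is attainable}
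  \ &\Longrightarrow\
  \Hc_{n^{3/2}\gamma/\eps}\le \Dc+\eps L \ \text{ on all intervals},
  \\
  \Hc_{\gamma}\le (1-\eps)\Dc-\eps L+b \ \text{ on all intervals}
  \ &\Longrightarrow\
  \text{error $(10n/\eps)^{n+3}e^{b}\gamma$ is attainable},
\end{align*}
where $L$ is the length of the interval. The constants do not depend
on the plant matrices, the channel or the horizon. Our second
contribution is the coder behind the second implication, which needs
no preview of the channel. The difficulty is that a general plant does
not split into independent modes, so there is no list of jobs to
schedule. Moreover, a constant loss at each quantization would add up
to a constant fraction of the capacity. We show how to choose
hyperplane cuts that are, in the long run, nearly lossless for all
future deadlines at once. Our third contribution,
Theorem~\ref{thm:nl}, is an explicit form of the test for
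time-invariant nonlinear plants with a bounded, uniformly continuous
Jacobian and a positive expansion rate, under small disturbances. It
refines the restoration entropy to a list of $n$ growth rates that
governs the attainable error under time-varying rates. We also cover
delayed packets with state-independent schedules, and show by example
that interval tests fail for general uncertain systems. We make no
claim that the coder is computationally efficient.

\emph{Notation:} We use $\norm{\cdot}$ for the Euclidean norm and the
induced matrix norm, and $\ball$ for the closed unit ball of
$\real^n$. For $M\succeq0$ we write $\norm{x}_M^2=x^TMx$. We let
$[a]_+=\max\{a,0\}$. For integers $1\le s\le t$, the interval $[s,t]$
consists of the slots $s,\dots,t$ and has length $L_{s,t}=t-s+1$. The
$j$th exterior power of a matrix $F$ is $\wedge^jF$. Its norm is the
product of the $j$ largest singular values of $F$, and
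$\wedge^0F=1$. Data is measured in nats.

\section{Problem statement}\label{sec:problem}

We formulate an estimation problem first and then relate it to
control.

\subsection{System description}

The free response of the plant is
\begin{equation}\label{eq:plant}
  x_t=A_tx_{t-1}+E_tw_t,\qquad x_0=0,\qquad w_t\in\ball,\qquad t\ge1 ,
\end{equation}
with $x_t\in\real^n$. Errors in slot $t$ are weighted by a matrix
$C_t$. The sequences $A_t,E_t,C_t\in\real^{n\times n}$ are known and
otherwise arbitrary. In particular, they need not be bounded or
invertible. The matrix $E_1$ describes the initial uncertainty. We
write $\Phi(t,s)=A_t\cdots A_{s+1}$ and $\Phi(s,s)=I$.

\subsection{Communication channel}

A channel is a sequence of positive integers $m_1,m_2,\dots$. In slot
$t$ it delivers one symbol from $\{1,\dots,m_t\}$ without error. A
\emph{blackout} is a run of slots with $m_t=1$. If the sensor may also
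convey information by staying silent, as in event-triggered control,
then silence is counted as one of the symbols. The \emph{data
  capacity} of $[s,t]$ is
\begin{equation*}
  \Dc(s,t)\triangleq\sum_{j=s}^t\ln m_j .
\end{equation*}
Packets with delays are treated in Section~\ref{sec:packets}.

\subsection{Encoding and decoding}

A \emph{coder} consists of an encoder, which chooses the symbol of
slot $t$ as a function of $w_1,\dots,w_t$, and a decoder, which
produces an estimate $\hat x_t$ from the symbols of slots
$1,\dots,t$. In a coder \emph{with preview}, both maps may depend on
the entire channel. In a coder \emph{without preview}, the maps used
in slot $t$ depend on the channel only through $m_1,\dots,m_t$. The
encoders that we construct read only the states $x_1,\dots,x_t$. A
coder \emph{attains the gain} $\gamma$ on a set of slots if
\begin{equation*}
  \norm{C_t(x_t-\hat x_t)}\le\gamma
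\end{equation*}
for all $t$ in the set and all disturbances. When no set is mentioned,
we mean all slots.

\subsection{Control objective}

Consider the controlled plant
$\xi_t=A_t\xi_{t-1}+B_tu_{t-1}+E_tw_t$, with $\xi_0=0$, where $u_t$ is
computed from the symbols of slots $1,\dots,t$. The objective is to
keep $\norm{C_t\xi_t}$ below a given level. The requirement
$\xi_t^TP\xi_t\le V_d(t)$ of \citet{TFC} corresponds to
$C_t=(P/V_d(t))^{1/2}$. We say that gains $K_t$ \emph{tolerate
  estimation errors} if there are constants $g_0,g_1$ such that
$u_t=K_t(\xi_t-e_t)$, with $e_0=0$, gives
\begin{equation}\label{eq:iss}
  \sup_t\norm{C_t\xi_t}\le g_0+g_1\sup_t\norm{C_te_t}
\end{equation}
for all errors $e_t$ and all disturbances. This property does not
involve the channel.

\begin{lemma}[Reduction of control to estimation]\label{lem:control}
  If some encoder and controller ensure $\norm{C_t\xi_t}\le\gamma$ for
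  all $t$, then some coder attains the gain $\gamma$. Conversely,
  under~\eqref{eq:iss}, a coder that attains $\gamma$ yields a
  controller with $\norm{C_t\xi_t}\le g_0+g_1\gamma$ for all
  $t$. Neither conversion uses preview.
\end{lemma}
\begin{proof}
  Write $\xi_t=x_t+\zeta_t$, where the forced response $\zeta_t$ is a
  function of the symbols and is thus known at both ends. For the
  first claim take $\hat x_t=-\zeta_t$. For the second, encode
  $x_t=\xi_t-\zeta_t$ and apply $u_t=K_t(\hat x_t+\zeta_t)$.
\end{proof}

Our goal from now on is therefore to decide which gains are attainable
on a given channel.

\section{Demand and potential functions}\label{sec:functions}

This section introduces two functions. The first measures the data
that the plant requires during an interval. The second measures the
size of the set of states that the decoder considers possible.

\subsection{Data demand}

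Let $G_{s,t}$ be the matrix that maps $(w_s,\dots,w_t)$ to
$(C_sx_s,\dots,C_tx_t)$ when $x_{s-1}=0$. Its $(i,j)$ block is
$C_i\Phi(i,j)E_j$ for $j\le i$, and zero otherwise. For $\gamma>0$,
the \emph{data demand} of $[s,t]$ is
\begin{equation}\label{eq:demand}
  \Hc_\gamma(s,t)\triangleq
  \tfrac12\ln\det\big(I+\gamma^{-2}G_{s,t}^TG_{s,t}\big).
\end{equation}
It counts the uncertainty that both enters the plant and becomes
visible at level $\gamma$ within the interval. Earlier disturbances
are left out because they might have been reported in advance.

We call each slot $d$ a \emph{deadline}, since the error bound has to
hold there. With $C_0=0$, define matrices $M_{t,d}\succeq0$ for
$0\le t\le d$ by $M_{d,d}=\gamma^{-2}C_d^TC_d$ and the Riccati
recursion
\begin{equation}\label{eq:riccati}
  \norm{x}^2_{M_{t-1,d}}=\gamma^{-2}\norm{C_{t-1}x}^2
  +\min_{v\in\real^n}\Big(\norm{A_tx+E_tv}^2_{M_{t,d}}+\norm{v}^2\Big).
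\end{equation}
The seminorm given by $M_{t,d}$ measures how much an error in slot $t$
matters up to slot $d$, after discounting the part that later
disturbances would mask. Set
\begin{equation*}
  a_{t,d}\triangleq\tfrac12\ln\det\big(I+E_t^TM_{t,d}E_t\big).
\end{equation*}

\begin{lemma}[Recursive computation of the demand]\label{lem:riccati}
  For $t\le d$ we have $M_{t,d}\preceq M_{t,d+1}$. For $s\le d$ we
  have $\Hc_\gamma(s,d)=\sum_{t=s}^d a_{t,d}$.
\end{lemma}
\begin{proof}
  By dynamic programming, $\norm{x}^2_{M_{t,d}}$ is the minimum of
  $\sum_{j=t}^d\gamma^{-2}\norm{C_jx_j}^2+\sum_{j=t+1}^d\norm{w_j}^2$
  over unconstrained disturbances, starting from $x_t=x$. This is
  nondecreasing in $d$. Next let $x_{s-1}=0$ and consider
  \begin{equation*}
    \int\exp\Big(-\pi\sum_{t=s}^d
    \big(\norm{w_t}^2+\gamma^{-2}\norm{C_tx_t}^2\big)\Big)\,
    dw_s\cdots dw_d=e^{-\Hc_\gamma(s,d)} .
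  \end{equation*}
  Integrate in the order $w_d,\dots,w_s$. By~\eqref{eq:riccati}, the
  terms that involve $w_t$ when its turn comes are
  $\norm{A_tx_{t-1}+E_tw_t}^2_{M_{t,d}}+\norm{w_t}^2$. The Gaussian
  integral replaces them by their minimum and produces the factor
  $e^{-a_{t,d}}$. The last minimum is zero because $x_{s-1}=0$.
\end{proof}

\subsection{Potential function}

Volume is a poor measure of uncertainty here, because a long thin set
has small volume. We use instead the \emph{Wills functional} of a
nonempty compact set $S\subset\real^\nu$,
\begin{equation*}
  W(S)\triangleq\int_{\real^\nu}g_S(y)\,dy,\qquad
  g_S(y)\triangleq\max_{x\in S}e^{-\pi\norm{y-x}^2}.
\end{equation*}
Directly from the definition, $W$ is monotone, subadditive under
unions, multiplicative under Cartesian products and invariant under
isometries. It equals $1$ on a point, so it does not depend on the
ambient dimension. It equals $1+l$ on a segment of length $l$. For
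convex $S$, comparison with a segment and with a cube gives
\begin{equation}\label{eq:diam}
  1+\diam S\le W(S)\le(1+\diam S)^\nu .
\end{equation}
The first two properties below are known, see \citet{PP} and
\citet{Mourtada} for (i), while (ii) follows from the classical
formula for the intrinsic volumes of a zonotope. We include the short
proofs.

\begin{lemma}[Properties of the Wills functional]\label{lem:wills}
  Let $S\subset\real^\nu$ be nonempty and compact, and let
  $F,F'\in\real^{\nu\times\nu}$.
  \begin{enumerate}
  \item If $\norm{Fx}\le\norm{F'x}$ for all $x$, then
    $W(FS)\le W(F'S)$.
  \item $W(F[0,1]^\nu)\ge\det(I+F^TF)^{1/2}$.
  \item If $\nu=n$ and $\eta>0$, then
    $W(S+\eta F\ball)\le e^{\pi\eta^2}\det(I+F^TF)^{1/2}\,
    W\big((I+FF^T)^{-1/2}S\big)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Let $N=(F'^TF'-F^TF)^{1/2}$. The set $F'S$ is isometric to
  $\{(Fx,Nx):x\in S\}$. In the integral for the latter set, move the
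  maximum outside the integral over the second component. This can
  only decrease the value, and it leaves $W(FS)$.

  (ii) Let $Z$ be compact and convex, let $v\ne0$, and let $\Pi$ be
  the orthogonal projection onto $v^\perp$. On each line parallel to
  $v$, the superlevel sets of $g_Z$ are intervals, and the maximum of
  $g_Z$ is given by $g_{\Pi Z}$. Passing from $Z$ to $Z+[0,v]$
  lengthens each nonempty superlevel interval by $\norm v$. Hence
  $W(Z+[0,v])=W(Z)+\norm v\,W(\Pi Z)$. By induction on the number of
  columns, $W(F[0,1]^\nu)=\sum_J\det(F_J^TF_J)^{1/2}$, where $F_J$
  ranges over the submatrices formed by subsets of the columns. The
  claim follows because $\det(I+F^TF)=\sum_J\det(F_J^TF_J)$.

  (iii) Let $R=(I+FF^T)^{-1/2}$. For $w\in\ball$,
  \begin{equation}\label{eq:square}
    \norm{y-x-\eta Fw}^2+\eta^2\ge
    \min_v\big(\norm{y-x-Fv}^2+\norm v^2\big)=\norm{R(y-x)}^2 .
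  \end{equation}
  Thus $g_{S+\eta F\ball}(y)\le e^{\pi\eta^2}g_{RS}(Ry)$, and we
  integrate over $y$.
\end{proof}

The next result says that cutting a convex set across a direction in
which it is wide divides its potential with little overlap.

\begin{lemma}[Overlap of a cut]\label{lem:overlap}
  Let $S\subset\real^n$ be compact and convex, and let $q$ be a unit
  vector such that $q^TS=[c_0,c_1]$ with $c_1-c_0\ge\kappa>0$. For
  $c\in[c_0,c_1]$, let $S^-$, $S^0$ and $S^+$ be the parts of $S$ where
  $q^Tx\le c$, $q^Tx=c$ and $q^Tx\ge c$, respectively. Then
  \begin{equation*}
    W(S^-)+W(S^+)\le W(S)+W(S^0),\qquad
    W(S^0)\le\frac{en}{\kappa}\,W(S),
  \end{equation*}
  and $W(S^-)$ is a continuous function of $c\in[c_0,c_1]$.
\end{lemma}
\begin{proof}
  Fix $y$. The segment between the points of $S^-$ and $S^+$ nearest
  to $y$ meets $S^0$. By convexity of the norm,
  $\min\{g_{S^-},g_{S^+}\}\le g_{S^0}$. Since
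  $\max\{g_{S^-},g_{S^+}\}=g_S$, the first inequality follows.

  For $n=1$, the second inequality follows from~\eqref{eq:diam}. Let
  $n\ge2$ and take $x',x''\in S$ with $q^T(x'-x'')\ge\kappa$. With
  $r=1-1/n$, the set $S$ contains $rS^0+\frac1n[x'',x']$. Hence the
  section of $S$ by the hyperplane $q^Tx=h$ contains a translate of
  $rS^0$, for all $h$ in an interval of length $\kappa/n$. Integrating
  $g_S$ over these hyperplanes gives $W(S)\ge(\kappa/n)W(rS^0)$. Within
  a hyperplane, $g_{rS^0}(ry)\ge g_{S^0}(y)$. Therefore
  $W(rS^0)\ge r^{n-1}W(S^0)\ge W(S^0)/e$.

  Finally, $S^-(c)$ is the intersection of the sets $S^-(c')$ with
  $c'>c$. For $c>c_0$ it is also, by convexity, the closure of the
  union of those with $c'<c$. So $g_{S^-}$ is pointwise continuous in
  $c$, and it is dominated by $g_S$.
\end{proof}

\section{Necessary data capacity}\label{sec:necessity}

We first show that no coder can do much better than the demand
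indicates, whatever it knows about the channel.

\begin{theorem}[Capacity must cover demand]\label{thm:nec}
  Suppose that a coder with preview attains the gain $\gamma>0$ on
  $[s,t]$ for the plant~\eqref{eq:plant}. Then, for every
  $\eps\in(0,1]$,
  \begin{equation*}
    \Hc_{n^{3/2}\gamma/\eps}(s,t)\le\Dc(s,t)+\eps L_{s,t}.
  \end{equation*}
\end{theorem}
\begin{proof}
  Write $L=L_{s,t}$. Let $w_j=0$ for $j<s$, and let $(w_s,\dots,w_t)$
  range over the cube $Q=[-n^{-1/2},n^{-1/2}]^{nL}$. These
  disturbances are admissible. The symbols before slot $s$ are fixed,
  so $(\hat x_s,\dots,\hat x_t)$ takes at most $e^{\Dc(s,t)}$
  values. Hence $G_{s,t}Q$ is covered by $e^{\Dc(s,t)}$ translates of
  $[-\gamma,\gamma]^{nL}$. Scaling by $\lambda=\eps/(2n\gamma)$ gives
  \begin{equation*}
    W(\lambda G_{s,t}Q)\le e^{\Dc(s,t)}(1+\eps/n)^{nL}
    \le e^{\Dc(s,t)+\eps L}.
  \end{equation*}
  The set $\lambda G_{s,t}Q$ is a translate of $F[0,1]^{nL}$ with
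  $F=\eps G_{s,t}/(n^{3/2}\gamma)$. Lemma~\ref{lem:wills}(ii) completes
  the proof.
\end{proof}

Theorem~\ref{thm:nec} examines one interval at a time, as if the
decoder knew the state exactly at its start and had nothing else to
prepare for. The next section shows that these separate requirements
can be met together.

\section{Deadline-triggered coding}\label{sec:coding}

Section~\ref{sec:design} constructs the coder and
Section~\ref{sec:guarantee} establishes its
performance. Section~\ref{sec:packets} adds communication delays.

\subsection{Design of the coder}\label{sec:design}

Fix $\gamma>0$ and $\eps\in(0,1]$, and let
\begin{equation*}
  \eta=\sqrt{\eps/10},\qquad \kappa=9n/\eps,\qquad
  \alpha=1-e^{-\eps/3}.
\end{equation*}
Then $\pi\eta^2\le\eps/3$, $en/\kappa\le\eps/3$ and $\alpha\ge\eps/4$.
Both ends maintain a compact convex set $X$ that contains the
state. In slot $t$, its \emph{potential} for the deadline $d\ge t$ is
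\begin{equation*}
  \psi_{t,d}(X)\triangleq W\big(\eta M_{t,d}^{1/2}X\big).
\end{equation*}
We say that $d$ is \emph{active} if
$\diam(\eta M_{t,d}^{1/2}X)>\kappa$. Data is sent only while some
deadline is active. By Lemma~\ref{lem:riccati}, every deadline after
an active one is active. The following result shows that the
potentials grow at the rate given by the demand.

\begin{lemma}[Open-loop evolution of the potential]\label{lem:growth}
  For $1\le t\le d$ and nonempty compact $X$,
  \begin{equation*}
    \psi_{t,d}(A_tX+E_t\ball)\le e^{a_{t,d}+\eps/3}\,\psi_{t-1,d}(X).
  \end{equation*}
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:wills}(iii) with $S=\eta M_{t,d}^{1/2}A_tX$ and
  $F=M_{t,d}^{1/2}E_t$. The identity in~\eqref{eq:square} and the
  recursion~\eqref{eq:riccati} give
  $\norm{(I+FF^T)^{-1/2}M_{t,d}^{1/2}A_tx}\le\norm{x}_{M_{t-1,d}}$. Now
  use Lemma~\ref{lem:wills}(i).
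\end{proof}

The earliest active deadline provides a direction in which $X$ is wide
for all active deadlines. A single cut in that direction cannot be
expected to halve all their potentials, but it can do so on average
with respect to any weights.

\begin{lemma}[Balanced cut]\label{lem:cut}
  Let $X$ be compact and convex, and suppose that the set $\Ac$ of
  active deadlines in slot $t$ is nonempty. Let $p_d>0$, $d\in\Ac$, be
  summable, and let $\theta^-\in[1/3,1/2]$ and
  $\theta^+=1-\theta^-$. Then a hyperplane divides $X$ into nonempty
  compact convex sets $X^-$ and $X^+$ such that, for both signs,
  \begin{equation}\label{eq:balance}
    \sum_{d\in\Ac}p_df_d^\pm\le(1+\eps/3)\,\theta^\pm\sum_{d\in\Ac}p_d,
    \qquad
    f_d^\pm\triangleq\frac{\psi_{t,d}(X^\pm)}{\psi_{t,d}(X)} .
  \end{equation}
\end{lemma}
\begin{proof}
  Let $d_0=\min\Ac$ and $M=M_{t,d_0}$. Take $x',x''\in X$ with
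  $\eta\norm{x'-x''}_M>\kappa$, and define
  \begin{equation*}
    \ell(x)=\eta\,(x'-x'')^TMx/\norm{x'-x''}_M .
  \end{equation*}
  Then $\ell(x')-\ell(x'')>\kappa$. For $c\in\ell(X)$, let $X^-$ and
  $X^+$ be the parts of $X$ where $\ell\le c$ and $\ell\ge c$.

  For $d\in\Ac$, Lemma~\ref{lem:riccati} gives
  $|\ell(x)|\le\eta\norm{x}_M\le\eta\norm{x}_{M_{t,d}}$. Hence
  $\ell(x)=q_d^T\eta M_{t,d}^{1/2}x$ for a vector $q_d$ with
  $0<\norm{q_d}\le1$. The set $\eta M_{t,d}^{1/2}X$ thus has width at
  least $\kappa$ in the direction of $q_d$, and the images of $X^\pm$
  are its two parts on either side of a hyperplane orthogonal to
  $q_d$. By Lemma~\ref{lem:overlap},
  \begin{equation}\label{eq:sum}
    f_d^-+f_d^+\le1+\eps/3 .
  \end{equation}
  By the same lemma, $f_d^-$ is continuous in $c$ and is at most
  $\eps/3$ at the left end of $\ell(X)$. It equals $1$ at the right
  end. Since $0\le f_d^-\le1$, the weighted average of the $f_d^-$ has
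  the same three properties. As $\eps/3\le(1+\eps/3)\theta^-\le1$, we
  can choose $c$ so that~\eqref{eq:balance} holds with equality for
  the minus sign. The inequality for the plus sign then follows
  from~\eqref{eq:sum}.
\end{proof}

We can now state the coder. Both ends start with $X_0=\{0\}$ and with
weights $p_d=0$ for all $d\ge1$. Slot $t$ consists of three steps.
\begin{enumerate}
\item \emph{Prediction.} Set $X=A_tX_{t-1}+E_t\ball$ and
  $\Sigma=\{1,\dots,m_t\}$. Discard past deadlines and update
  \begin{equation}\label{eq:share}
    p_d\leftarrow(1-\alpha)p_d+\alpha^2(1-\alpha)^{d-t},\qquad d\ge t .
  \end{equation}
\item \emph{Cuts.} Repeat the following while $|\Sigma|\ge2$ and some
  deadline is active. Let $\Sigma^-$ consist of the
  $\lfloor|\Sigma|/2\rfloor$ smallest elements of $\Sigma$, let
  $\Sigma^+$ consist of the others, and let
  $\theta^\pm=|\Sigma^\pm|/|\Sigma|$. Take the cut of
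  Lemma~\ref{lem:cut}, choose a sign such that $x_t\in X^\pm$, and
  update
  \begin{equation}\label{eq:mw}
    X\leftarrow X^\pm,\qquad \Sigma\leftarrow\Sigma^\pm,\qquad
    p_d\leftarrow\frac{p_df_d^\pm}{(1+\eps/3)\theta^\pm}
    \quad(d\in\Ac).
  \end{equation}
\item \emph{Transmission.} Send the smallest element of $\Sigma$. Set
  $X_t=X$ and pick $\hat x_t\in X_t$.
\end{enumerate}
All choices are made by rules agreed in advance. The decoder can
replay step (ii), because at each cut the received symbol lies in the
chosen set $\Sigma^\pm$. The coder has no preview, and $x_t\in X_t$
for all $t$. By~\eqref{eq:balance} and~\eqref{eq:share}, the weights
always sum to at most one. The update~\eqref{eq:mw} raises the weight
of a deadline that a cut has served poorly, so that later cuts make up
for it.

\subsection{Performance in the presence of blackouts}
\label{sec:guarantee}

Define the \emph{shortfall} of an interval as
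\begin{equation}\label{eq:shortfall}
  \Delta(s,t)\triangleq\Hc_\gamma(s,t)+\eps L_{s,t}-(1-\eps)\Dc(s,t).
\end{equation}

\begin{proposition}[Potential over a busy period]\label{prop:busy}
  If the deadline $d$ is active at the end of each of the slots
  $s,\dots,d$, then
  \begin{equation*}
    \psi_{d,d}(X_d)\le\alpha^{-2}e^{\Delta(s,d)}\,\psi_{s-1,d}(X_{s-1}).
  \end{equation*}
\end{proposition}
\begin{proof}
  We follow the ratio $\psi_{t,d}(X)/p_d$. After the prediction step
  of slot $s$, \eqref{eq:share} gives
  $p_d\ge\alpha^2e^{-\eps(d-s)/3}$. By Lemma~\ref{lem:growth}, the
  ratio is then at most
  \begin{equation*}
    \alpha^{-2}\exp\big(a_{s,d}+\eps L_{s,d}/3\big)\,
    \psi_{s-1,d}(X_{s-1}).
  \end{equation*}
  In each later slot $t$, the prediction step multiplies $p_d$ by at
  least $e^{-\eps/3}$. It therefore multiplies the ratio by at most
  $\exp(a_{t,d}+2\eps/3)$.

  Cuts only shrink $X$, so $d$ is active at every cut in these
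  slots. By~\eqref{eq:mw}, each cut multiplies the ratio by exactly
  $(1+\eps/3)\theta^\pm$. This is at most $(\theta^\pm)^{1-\eps}$,
  because $\theta^\pm\le2/3$ and $1+\eps/3\le(3/2)^\eps$. Since $d$ is
  still active at the end of slot $t$, step (ii) stops only when
  $|\Sigma|=1$. The factors $\theta^\pm$ of that slot thus have
  product $1/m_t$, and its cuts multiply the ratio by at most
  $m_t^{-(1-\eps)}$.

  Multiply these bounds and use Lemma~\ref{lem:riccati}. The claim
  follows because $p_d\le1$.
\end{proof}

This brings us to the main result.

\begin{theorem}[Capacity that covers demand suffices]\label{thm:suf}
  Let $\gamma>0$ and $\eps\in(0,1]$. The coder of
  Section~\ref{sec:design} for the plant~\eqref{eq:plant} has no
  preview and, on every channel, for all disturbances and all $t\ge1$,
  satisfies
  \begin{equation*}
    \norm{C_t(x_t-\hat x_t)}\le\diam(C_tX_t)\le
    \Big(\frac{10n}{\eps}\Big)^{n+3}\gamma\,
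    \exp\Big(\max_{1\le s\le t}[\Delta(s,t)]_+\Big).
  \end{equation*}
\end{theorem}
\begin{proof}
  Consider the deadline $d=t$, and note that
  $\diam(\eta M_{d,d}^{1/2}X_d)=(\eta/\gamma)\diam(C_dX_d)$. If $d$ is
  inactive at the end of slot $d$, this quantity is at most
  $\kappa$. Otherwise, let $s\ge1$ be the smallest slot such that $d$
  is active at the end of each of $s,\dots,d$. Either $s=1$ and
  $X_{s-1}$ is a point, or $d$ is inactive at the end of slot
  $s-1$. In both cases~\eqref{eq:diam} gives
  $\psi_{s-1,d}(X_{s-1})\le(1+\kappa)^n$. By
  Proposition~\ref{prop:busy} and~\eqref{eq:diam},
  \begin{equation*}
    (\eta/\gamma)\diam(C_dX_d)\le\psi_{d,d}(X_d)
    \le\alpha^{-2}(1+\kappa)^ne^{\Delta(s,d)} .
  \end{equation*}
  To conclude, observe that $\kappa\le\alpha^{-2}(1+\kappa)^n$ and
  \begin{equation*}
    \eta^{-1}\alpha^{-2}(1+\kappa)^n\le
    16\sqrt{10}\,\eps^{-5/2}(10n/\eps)^n\le(10n/\eps)^{n+3}.
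    \qedhere
  \end{equation*}
\end{proof}

The bound holds on every channel. If the channel fails to cover the
demand for a while, the error bound grows by the exponential of the
shortfall, and it returns to its nominal value once the shortfall has
been made up. Together with Theorem~\ref{thm:nec}, the result limits
what preview can achieve.

\begin{corollary}[Optimal gain and the value of
  preview]\label{cor:preview}
  Consider the plant~\eqref{eq:plant}.
  \begin{enumerate}
  \item For each $\gamma>0$ and $\eps\in(0,1]$ there is one coder
    without preview with the following property. If a coder with
    preview attains $\gamma$ on a channel with data capacity $\Dc$,
    then this coder attains $(10n/\eps)^{n+5}e^b\gamma$ on every
    channel whose data capacity $\Dc'$ satisfies
    $(1-\eps)\Dc'(s,t)\ge\Dc(s,t)+2\eps L_{s,t}-b$ on all intervals,
    where $b\ge0$.
  \end{enumerate}
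  Now fix a horizon $T$, consider channels with $\ln m_t\le\bar r$, and
  let $\bar T=(1+\bar r)T$.
  \begin{enumerate}\setcounter{enumi}{1}
  \item Let $\gamma^*$ be the infimal gain on $[1,T]$ of coders with
    preview. Let $\gamma^\circ$ be the infimum of the $\gamma>0$ such
    that $\Hc_\gamma\le\Dc+1$ on all subintervals of $[1,T]$. Then
    \begin{equation*}
      \frac{\gamma^\circ}{n^{3/2}T}\le\gamma^*\le
      e^2(10n\bar T)^{n+3}\gamma^\circ .
    \end{equation*}
  \item For each $\gamma>0$, one coder without preview attains
    $(10n\bar T)^{n+5}\gamma$ on $[1,T]$ on every such channel on
    which some coder with preview attains $\gamma$ on $[1,T]$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  For (i), use the coder with parameters $n^{3/2}\gamma/\eps$ and
  $\eps$. By Theorem~\ref{thm:nec}, its shortfalls on the second
  channel are at most $b$. The lower bound in (ii) is
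  Theorem~\ref{thm:nec} with $\eps=1/T$. For the upper bound, take
  $\eps=1/\bar T$. If $\Hc_\gamma\le\Dc+1$ on a subinterval of
  $[1,T]$, then $\Delta\le1+\eps(T+\bar rT)=2$ there, and
  Theorem~\ref{thm:suf} applies. For (iii), combine these two steps,
  using the coder with parameters $n^{3/2}T\gamma$ and $1/\bar T$.
\end{proof}

For an exponentially unstable plant with persistent disturbances,
$\gamma^*$ grows exponentially with the length of the
blackouts. Claim (ii) determines $\ln\gamma^*$ within
$O(n\ln(n\bar T))$ for every plant and channel. Claim (iii) holds
channel by channel. It therefore also applies to a random channel of
unknown law: the probability that our coder misses the enlarged target
is at most the probability that the original target is infeasible with
full preview.

\begin{remark}[Information used by the coder]
  The coder uses the future of the plant model and the level
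  $\gamma$. We do not claim that one coder is near-optimal for all
  levels at once. If the $m_t$ are powers of two, then
  $\theta^\pm=1/2$ and each cut is one bit. In that case even the
  current rate need not be known beforehand, as long as both ends
  learn how many bits went through in the slot.
\end{remark}

\begin{remark}[Amount of data sent]
  Suppose that the $m_t$ are powers of two and that $C_t=0$ for
  $t>T$. Then $M_{t,d}=M_{t,T}$ for $t\le T\le d$, so the deadline $T$
  is active at every cut in $[1,T]$. The ratio in the proof of
  Proposition~\ref{prop:busy} is never below one. Hence the total
  number $N_b$ of cuts, that is, of bits used, satisfies
  $(1-\eps)N_b\ln2\le\Hc_\gamma(1,T)+\eps T+2\ln(4/\eps)$, however
  large the capacity is.
\end{remark}

\subsection{Packets with communication delays}\label{sec:packets}

We now consider a slotted version of the channel of \citet{TFC}. A
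packet of $k\le\bar b_t\le\bar b$ bits may start in slot $t$. It
occupies the slots $t,\dots,r(t,k)$, for a given function $r$, and is
delivered in the last of them. A \emph{schedule} is a family of
packets that occupy disjoint sets of slots. The data capacity
$\Dc_{\rm pk}(s,t)$ is $\ln2$ times the largest number of bits in a
schedule contained in $[s,t]$. We restrict attention to schedules that
do not depend on the disturbance, so that timing carries no
information. The value of timing is studied by \citet{KTCF}.

\begin{proposition}[Interval test with delays]\label{prop:packets}
  For such schedules, Theorem~\ref{thm:nec} holds with $\Dc_{\rm pk}$
  in place of $\Dc$. Moreover, there is a schedule, depending only on
  the channel, on which the bound of Theorem~\ref{thm:suf} on
  $\norm{C_t(x_t-\hat x_t)}$ is achieved with $\Dc_{\rm pk}$ in place
  of $\Dc$ and an additional factor $4^{\bar b}$.
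\end{proposition}
\begin{proof}
  In the proof of Theorem~\ref{thm:nec}, the packets started before
  slot $s$ are fixed. The others that arrive by slot $t$ carry at most
  $\Dc_{\rm pk}(s,t)$ nats. This gives the first claim.

  For each $T$, take a schedule that achieves $\Dc_{\rm pk}(1,T)$. Its
  packets that meet a subinterval $[s,t]$ carry at least
  $\Dc_{\rm pk}(s,t)$ nats, since otherwise we could replace them and
  improve the schedule. At most one of them starts before $s$. So the
  packets that start in $[s,t]$ carry at least
  $\Dc_{\rm pk}(s,t)-\bar b\ln2$ nats. There are finitely many choices
  in each slot, and a diagonal subsequence yields one schedule with
  this property on all intervals.

  Run the coder with $m_t=2^k$ when a packet of $k$ bits starts in
  slot $t$, and with $m_t=1$ otherwise. The loss of $\bar b\ln2$ nats
  costs a factor of at most $2^{\bar b}$ in Theorem~\ref{thm:suf}. In
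  any slot $t$, the decoder lacks at most the latest packet. It thus
  has at most $2^{\bar b}$ candidates for $X_t$. Each satisfies the
  diameter bound, whose proof is valid for every sequence of
  signs. Their union is the prediction of the set before that packet's
  cuts, and so it is convex. A segment covered by $2^{\bar b}$ sets of
  diameter at most $l$ has length at most $2^{\bar b}l$. Any point of
  the union is therefore an estimate with the claimed accuracy.
\end{proof}

Here the choice of the schedule does use preview. The content of the
packets does not.

\section{Time-invariant and nonlinear plants}\label{sec:nonlinear}

For time-invariant plants the test takes an explicit form, which
extends to nonlinear dynamics. Consider
\begin{equation}\label{eq:nl}
  x_t=f(x_{t-1})+w_t,\qquad \norm{w_t}\le\delta,\qquad x_0\in\Omega,
\end{equation}
where $x_0$ is known at both ends. We assume that
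$f:\real^n\to\real^n$ has a bounded and uniformly continuous Jacobian
$Df$, and that the nonempty set $\Omega$ satisfies
$f(\Omega)+\delta_0\ball\subset\Omega$ for some $\delta_0>0$. This
covers linear maps, with $\Omega=\real^n$. It also covers any $C^1$
map with a compact trapping region, after a cutoff away from that
region. A gain $\gamma$ is \emph{attainable for small disturbances} if,
for all sufficiently small $\delta$ and all $x_0\in\Omega$, some coder
ensures $\norm{x_t-\hat x_t}\le\gamma\delta$ for all $t$ and all
disturbances.

Let $\omega_k(F)=\max_{0\le j\le k}\norm{\wedge^jF}$. This function is
submultiplicative, so the limits
\begin{equation*}
  h_k\triangleq\lim_{\tau\to\infty}\frac1\tau
  \ln\sup_{x\in\Omega}\omega_k\big(Df^\tau(x)\big)
\end{equation*}
exist, and $0=h_0\le h_1\le\dots\le h_n$. For a linear map with
eigenvalues ordered by decreasing modulus,
$h_k=\sum_{i\le k}[\ln|\lambda_i|]_+$. The rate $h_n$ is the
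singular-value expression for the restoration entropy
\citep{MP,KMP}. For $\gamma\ge1$ and $\tau\ge0$, define
\begin{equation*}
  \Lambda_\gamma(\tau)\triangleq\max_{0\le k\le n}(h_k\tau-k\ln\gamma).
\end{equation*}
We first bound the demand of a linear plant by its volume growth.

\begin{lemma}[Demand under bounded volume growth]\label{lem:minors}
  Let $E_j=C_j=I$ in~\eqref{eq:plant}. Suppose that $\beta\ge1$ and
  $0=\bar h_0\le\dots\le\bar h_n$ satisfy
  $\omega_k(\Phi(j,i))\le\beta e^{\bar h_k(j-i)}$ for all $k$ and all
  $s\le i\le j\le t$. Then, for $\gamma\ge1$ and $\eps\in(0,1]$,
  \begin{equation*}
    \Hc_{n\beta^2\gamma/\eps}(s,t)\le
    \max_{0\le k\le n}\big(\bar h_k(t-s)-k\ln\gamma\big)+\eps L_{s,t}.
  \end{equation*}
\end{lemma}
\begin{proof}
  We claim that every $r\times r$ minor of $G_{s,t}$ has modulus at
  most $\beta^{2r}e^{\bar h_k(t-s)}$, where $k=\min\{r,n\}$. Each of
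  its rows and columns is labeled by a slot and a coordinate vector,
  and we list them chronologically. Start from the scalar $\chi=1$ in
  the exterior algebra of $\real^n$. For $j=s,\dots,t$, do the
  following. Apply the exterior power of $A_j$ to $\chi$. Then replace
  $\chi$ by $\chi\wedge q$ for each column with label $(j,q)$. Then,
  for each row with label $(j,q)$, apply the contraction
  \begin{equation*}
    v_1\wedge\dots\wedge v_l\ \mapsto\
    \sum_{i=1}^l(-1)^{i-1}(q^Tv_i)\,
    v_1\wedge\dots\wedge v_{i-1}\wedge v_{i+1}\wedge\dots\wedge v_l .
  \end{equation*}
  The numbers $q^Tv_i$ are the entries of this row in the columns
  introduced so far and not yet removed. The later columns have zero
  entries in this row. Each contraction is thus a Laplace expansion
  along the first remaining row, and the final value of $\chi$ is the
  minor. Wedging and contracting with a unit vector do not increase
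  the norm. Between two consecutive such operations, $\chi$ either
  vanishes or has degree at most $k$, and it is multiplied by an
  exterior power of a transition matrix. There are fewer than $2r$
  such stretches, with total duration at most $t-s$. This proves the
  claim.

  Let $\Lambda$ be the maximum in the statement, $L=L_{s,t}$ and
  $\lambda=\eps/(n\beta^2\gamma)$. Every $r\times r$ minor of
  $\lambda G_{s,t}$ has modulus at most $(\eps/n)^re^\Lambda$. By the
  Cauchy--Binet formula, $\det(I+\lambda^2G_{s,t}^TG_{s,t})$ is the sum
  of the squares of all these minors, including the empty one. It is
  therefore at most
  \begin{equation*}
    e^{2\Lambda}\sum_{r=0}^{nL}\binom{nL}{r}^2(\eps/n)^{2r}
    \le e^{2\Lambda}(1+\eps/n)^{2nL}\le e^{2(\Lambda+\eps L)}.
    \qedhere
  \end{equation*}
\end{proof}

\begin{theorem}[Interval test for nonlinear plants]\label{thm:nl}
  Consider the plant~\eqref{eq:nl} under the assumptions above, and
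  suppose that $h_1>0$.
  \begin{enumerate}
  \item If $\gamma\ge1$ is attainable for small disturbances, even
    with preview, then $\Dc(s,t)\ge\Lambda_\gamma(t-s)$ on all
    intervals.
  \item For each $\eps\in(0,1]$ there is $c=c(f,\Omega,\eps)$ such
    that, for every $\gamma\ge1$, the gain $c\gamma$ is attainable for
    small disturbances on every channel with
    \begin{equation}\label{eq:nlcond}
      \Dc(s,t)\ge\Lambda_\gamma\big((1+\eps)(t-s)\big)
      \quad\text{on all intervals.}
    \end{equation}
    The coder has no preview. The coder and the admissible range of
    $\delta$ are the same for all these channels.
  \end{enumerate}
  For linear $f$, the restriction to small $\delta$ is void by scaling.
\end{theorem}
\begin{proof}
  (i) Fix $[s,t]$ and $y=f^s(x_0)$, and let $J=Df^{t-s}(y)$. Let only
  $w_s=\delta w$, with $w\in\ball$, be nonzero. Then
  $x_t=f^{t-s}(y)+\delta Jw+o(\delta)$ uniformly in $w$, and
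  $\hat x_t$ takes at most $e^{\Dc(s,t)}$ values. So $J\ball$ is
  covered by $e^{\Dc(s,t)}$ balls of radius $\gamma+o(1)$. Project onto
  its $j$ longest axes, compare volumes and let $\delta\to0$. This
  gives $\norm{\wedge^jJ}\le e^{\Dc(s,t)}\gamma^j$, and hence
  $\omega_k(J)\le e^{\Dc(s,t)}\gamma^k$.

  Let $z_\tau$ be the supremum of $\omega_k(Df^\tau)$ over
  $f^s(\Omega)$. This set is forward invariant, so $z_\tau$ is
  submultiplicative. Its growth rate is at least $h_k$, because
  $\sup_\Omega\omega_k(Df^{\tau+s})\le z_\tau\sup_\Omega\omega_k(Df^s)$.
  By Fekete's lemma, $z_\tau\ge e^{h_k\tau}$ for all $\tau$. Taking the
  supremum over $x_0$ proves (i).

  (ii) We run the coder of Section~\ref{sec:design} on a linearization
  that is predicted finitely many slots ahead.

  \emph{Step 1: constants.} Let $a=\max\{1,\sup\norm{Df}\}$ and
  $\bar h_k=(1+\eps/2)h_k$. Choose $N$ such that
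  $\sup_\Omega\omega_k(Df^N)<e^{\bar h_kN}$ for $k=1,\dots,n$, and let
  $\beta=a^{nN}$. Set
  \begin{gather*}
    \mu=\frac{1+\eps/2}{1+\eps},\qquad \rho=\frac{1-\mu}{2},\qquad
    \eps'=\rho\min\{1,h_1/3\},\\
    \gamma'=n\beta^2\gamma^\mu/\eps',\qquad
    \Gamma=e^2(10n/\eps')^{n+3}\gamma'\gamma^\rho .
  \end{gather*}
  Since $\mu+\rho\le1$, we have $2\Gamma\le c\gamma$ for a constant
  $c=c(f,\Omega,\eps)$. Choose an integer $T_m\ge1$ with
  $e^{\eps'(T_m-1)}\ge(1+a\Gamma)^n$.

  \emph{Step 2: a coder with a finite model horizon.} Use the coder
  with parameters $\gamma'$ and $\eps'$ and with $E_t=C_t=I$, but in
  slot $t$ track only the deadlines $t\le d<t+T_m$. The other
  deadlines keep zero weight and are ignored. Slot $t$ then uses only
  $A_t,\dots,A_{t+T_m-1}$. Lemma~\ref{lem:cut} is unchanged, and
  Proposition~\ref{prop:busy} holds whenever $d$ is tracked in the
  slots $s,\dots,d$.

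  Call $A_1,\dots,A_t$ \emph{regular} if their norms are at most $a$
  and every product $F$ of $N$ consecutive ones satisfies
  $\omega_k(F)\le e^{\bar h_kN}$ for all $k$. We claim that regularity
  implies $\diam X_d\le\Gamma$ for all $d\le t$, whatever the later
  matrices are. Indeed, the hypothesis of Lemma~\ref{lem:minors} then
  holds. Apply it with $\gamma^\mu$ and $\eps'$, and write
  $\tau=d-s$. Its maximum equals
  $\mu\Lambda_\gamma((1+\eps)\tau)\le\mu\Dc(s,d)$. Also,
  \eqref{eq:nlcond} gives $\Dc(s,d)\ge h_1\tau-\ln\gamma$. The
  shortfall for the parameters $\gamma',\eps'$ thus satisfies
  \begin{equation}\label{eq:nlshort}
    \Delta(s,d)\le2\eps'(\tau+1)-\rho\,\Dc(s,d)
    \le2+\rho\ln\gamma-\eps'\tau .
  \end{equation}
  We argue by induction on $d$. The proof of Theorem~\ref{thm:suf}
  gives $\diam X_d\le\Gamma$, unless $d$ is active at the end of all
  the slots $s,\dots,d$ with $s=d-T_m+1\ge2$. In that case, taking
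  $v=-A_sx$ in~\eqref{eq:riccati} shows that
  $M_{s-1,d}\preceq2a^2I$. Since $\diam X_{s-1}\le\Gamma$ and
  $\sqrt2\eta\le1$, \eqref{eq:diam} gives
  $\psi_{s-1,d}(X_{s-1})\le(1+a\Gamma)^n$. By
  Proposition~\ref{prop:busy}, \eqref{eq:nlshort} and the choice of
  $T_m$, we get $\psi_{d,d}(X_d)\le\alpha^{-2}e^2\gamma^\rho$. Hence
  $\diam X_d\le\eta^{-1}\alpha^{-2}e^2\gamma'\gamma^\rho\le\Gamma$, as
  claimed.

  \emph{Step 3: linearization.} Let $\hat x_0=x_0$ and
  \begin{equation*}
    A_j=Df\big(f^{j-1-i}(\hat x_i)\big),\qquad i=\max\{j-T_m,0\}.
  \end{equation*}
  Both ends know $A_t,\dots,A_{t+T_m-1}$ at the start of slot $t$. The
  encoder forms the auxiliary state $y_t=A_ty_{t-1}+v_t$, with $y_0=0$
  and
  \begin{equation*}
    2\delta v_t=w_t+f(x_{t-1})-f(\hat x_{t-1})-A_t(x_{t-1}-\hat x_{t-1}).
  \end{equation*}
  The coder of Step 2, applied to $y_t$, produces $\hat y_t\in X_t$.
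  With $\hat y_0=0$, the decoder outputs
  $\hat x_t=f(\hat x_{t-1})+2\delta(\hat y_t-A_t\hat y_{t-1})$.
  Substitution and induction give
  $x_t-\hat x_t=2\delta(y_t-\hat y_t)$.

  We show by induction on $t$ that $\norm{v_t}\le1$ and
  $\diam X_t\le\Gamma$. This implies $y_t\in X_t$ and
  $\norm{x_t-\hat x_t}\le2\Gamma\delta\le c\gamma\delta$, as
  required. Let $\delta\le\delta_0$, so that $x_t\in\Omega$ for all
  $t$, and assume the statement for the slots before $t$. Since $f$ is
  $a$-Lipschitz, for each $j\le t$ the point at which $A_j$ is
  evaluated lies within $a^{T_m}(2\Gamma+T_m)\delta$ of
  $x_{j-1}$. Likewise $\norm{x_{j+l}-f^l(x_j)}\le Na^N\delta$ for
  $l\le N$. By uniform continuity of $Df$,
  \begin{align*}
    \norm{2\delta v_t-w_t}&\le o(1)\,\delta,\\
    \norm{A_{j+N}\cdots A_{j+1}-Df^N(x_j)}&\le o(1)
    \qquad(0\le j\le t-N),
  \end{align*}
  where $o(1)\to0$ as $\delta\to0$, uniformly in $t$, $x_0$, the
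  disturbances and the channel. For $\delta$ below a threshold that
  depends only on $f,\Omega,\eps$ and $\gamma$, the first bound gives
  $\norm{v_t}\le1$. The second bound and the strict inequality in the
  choice of $N$ show that $A_1,\dots,A_t$ is regular. Step 2 then
  gives $\diam X_t\le\Gamma$, which closes the induction.
\end{proof}

On a channel of constant rate, the theorem recovers the threshold
$h_n$. On other channels the intermediate rates matter, as the first
example below shows.

\section{Examples}\label{sec:examples}

We give one application and two examples that delimit the results.

\emph{A fade.} In the setting of Theorem~\ref{thm:nl}, suppose that
$\ln m_t=r$ on $T_b$ consecutive slots and $\ln m_t=r'>h_n$ on all
others. Let $\gamma^*$ be the infimum of the gains $\gamma\ge1$ that
are attainable for small disturbances. Then
\begin{equation*}
  \lim_{T_b\to\infty}\frac{\ln\gamma^*}{T_b}
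  =\max_{1\le k\le n}\frac{[h_k-r]_+}{k}.
\end{equation*}
The lower bound is Theorem~\ref{thm:nl}(i) applied to the fade. For
the upper bound, take $\eps$ with $(1+\eps)h_n\le r'$. Then
\eqref{eq:nlcond} holds for
$\ln\gamma=T_b\max_{k\ge1}[(1+\eps)h_k-r]_+/k$, and we let
$\eps\to0$. The coder does not need to know when the fade begins. In a
blackout the exponent is $h_1$, since $h_k\le kh_1$. If
$h_{n-1}<h_n$ and $r$ is slightly below $h_n$, it is $(h_n-r)/n$.

\emph{A polynomial factor is unavoidable.} Let $n=1$, $E_t=C_t=1$,
$m_t=2$ and $A_t=a=2e^{-3\eps}$, with $\eps\le1/10$. Take
$\gamma=\eps^{-1/2}$. The recursion~\eqref{eq:riccati} reads
$M\mapsto\eps+a^2M/(1+M)$ and preserves the bound
$1+M\le a^2e^{2\eps}$. Thus $\Hc_\gamma(s,t)\le(\ln2-2\eps)L_{s,t}$,
and all shortfalls are negative. On the other hand, consider any
coder. If the states consistent with the symbols so far have outer
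measure $l$, then one of the two next symbols leaves outer measure at
least $(al+2)/2$. So no gain below $1/(2-a)\ge1/(6\eps)$ is
attainable. The factor in Theorem~\ref{thm:suf} must therefore be at
least $\eps^{-1/2}/6$.

\emph{The interval test needs linear structure.} We adapt the
point--line example of \citet{Muchnik}. In a projective plane of order
$q$, the disturbance selects a line in slot 1 and a point on that line
in slot 2. The decoder must name the point in slot 2. The number of
outcomes to be distinguished is $1$ on $[1,1]$, $q+1$ on $[2,2]$, and
$q^2+q+1$ on $[1,2]$. A channel with $m_1=m_2=m$ covers all three as
soon as $m\ge q+1$. For such $m$, however, some first symbol is shared
by $k=\lceil q^2/m\rceil\le q$ lines. These contain at least
$k(q+1)-\binom k2\ge q^3/(2m)$ points. Hence success requires
$m\ge q^{3/2}/\sqrt2$, which for large $q$ is about $50\%$ more
capacity than the intervals indicate. Theorem~\ref{thm:suf} is
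therefore not a formal consequence of scheduling theory.

\section{Conclusions}

We have shown that the data capacity of a time-varying channel has a
counterpart on the side of the plant. For linear time-varying plants
with bounded disturbances and error-free slotted channels, comparing
demand and capacity on each interval decides whether a worst-case
error bound can be met, up to a small rate slack and a factor that
depends only on that slack and the dimension. Within the same margins,
a coder that knows the plant and the target gains nothing from knowing
future rates and blackouts. For time-invariant nonlinear plants under
the smoothness and small-disturbance assumptions of
Section~\ref{sec:nonlinear}, the demand reduces to $n$ volume growth
rates. Open problems include the best dependence of the factor on the
dimension, a computationally efficient coder with the same guarantee,
and extensions to noisy channels and to sensors that cannot share an
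encoder.

\begin{thebibliography}{99}\small

\bibitem[Atay et~al.(2026)]{ACK} E.~U. Atay, V.~Chandrasekaran, and
  V.~Kostina. Rate-cost tradeoffs in nonlinear control.
  arXiv:2604.20369, 2026.

\bibitem[Baruah et~al.(1990)]{BMR} S.~K. Baruah, A.~K. Mok, and
  L.~E. Rosier. Preemptively scheduling hard-real-time sporadic tasks
  on one processor. In \emph{IEEE Real-Time Systems Symposium}, 1990.

\bibitem[Berger and Jungers(2020)]{BJ} G.~O. Berger and
  R.~M. Jungers. Topological entropy and minimal data rate for state
  observation of LTV systems. In \emph{IFAC World Congress}, 2020.

\bibitem[De~Persis and Tesi(2015)]{DPT} C.~De~Persis and P.~Tesi.
  Input-to-state stabilizing control under denial-of-service.
  \emph{IEEE Trans. Automatic Control}, 60(11), 2015.

\bibitem[Feng et~al.(2018)]{FCITD} S.~Feng, A.~Cetinkaya, H.~Ishii,
  P.~Tesi, and C.~De~Persis. Data rates for stabilizing control under
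  denial-of-service attacks. arXiv:1809.04892, 2018.

\bibitem[Freund et~al.(1997)]{FSSW} Y.~Freund, R.~E. Schapire,
  Y.~Singer, and M.~K. Warmuth. Using and combining predictors that
  specialize. In \emph{ACM Symposium on Theory of Computing}, 1997.

\bibitem[Hadwiger(1975)]{Hadwiger} H.~Hadwiger. Das Wills'sche
  Funktional. \emph{Monatshefte f\"ur Mathematik}, 79, 1975.

\bibitem[Herbster and Warmuth(1998)]{HW} M.~Herbster and
  M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning},
  32, 1998.

\bibitem[Horn(1974)]{Horn} W.~A. Horn. Some simple scheduling
  algorithms. \emph{Naval Research Logistics Quarterly}, 21, 1974.

\bibitem[Kawan et~al.(2021)]{KMP} C.~Kawan, A.~Matveev, and
  A.~Pogromsky. Remote state estimation problem: towards the data-rate
  limit along the avenue of the second Lyapunov method.
  \emph{Automatica}, 125, 2021. arXiv:2005.02112.

\bibitem[Khina et~al.(2019)]{KKKH} A.~Khina, V.~Kostina, A.~Khisti,
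  and B.~Hassibi. Tracking and control of Gauss--Markov processes over
  packet-drop channels with acknowledgments. \emph{IEEE Trans. Control
    of Network Systems}, 6(2), 2019. arXiv:1702.01779.

\bibitem[Khojasteh et~al.(2020)]{KTCF} M.~J. Khojasteh,
  P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti. The value of
  timing information in event-triggered control. \emph{IEEE
    Trans. Automatic Control}, 65(3), 2020. arXiv:1609.09594.

\bibitem[Kostina and Hassibi(2019)]{KH} V.~Kostina and B.~Hassibi.
  Rate-cost tradeoffs in control. \emph{IEEE Trans. Automatic
    Control}, 64(11), 2019.

\bibitem[Malik et~al.(2026)]{MKH} V.~Malik, V.~Kostina, and
  B.~Hassibi. Rate-cost trade-offs in $H_\infty$ control with initial
  state uncertainty. arXiv:2609.21270, 2026.

\bibitem[Martins et~al.(2006)]{MDE} N.~C. Martins, M.~A. Dahleh, and
  N.~Elia. Feedback stabilization of uncertain systems in the presence
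  of a direct link. \emph{IEEE Trans. Automatic Control}, 51(3), 2006.

\bibitem[Matveev and Pogromsky(2019)]{MP} A.~Matveev and
  A.~Pogromsky. Observation of nonlinear systems via finite capacity
  channels, Part II: Restoration entropy and its estimates.
  \emph{Automatica}, 103, 2019.

\bibitem[Minero et~al.(2009)]{MFDN} P.~Minero, M.~Franceschetti,
  S.~Dey, and G.~N. Nair. Data rate theorem for stabilization over
  time-varying feedback channels. \emph{IEEE Trans. Automatic
    Control}, 54(2), 2009.

\bibitem[Minero et~al.(2013)]{MCF} P.~Minero, L.~Coviello, and
  M.~Franceschetti. Stabilization over Markov feedback channels: the
  general case. \emph{IEEE Trans. Automatic Control}, 58(2), 2013.

\bibitem[Mourtada(2023)]{Mourtada} J.~Mourtada. Universal coding,
  intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem[Muchnik(1998)]{Muchnik} An.~A. Muchnik. On common
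  information. \emph{Theoretical Computer Science}, 207, 1998.

\bibitem[Nair and Evans(2004)]{NE} G.~N. Nair and R.~J. Evans.
  Stabilizability of stochastic linear systems with finite feedback
  data rates. \emph{SIAM J. Control and Optimization}, 43(2), 2004.

\bibitem[Paes~Leme and Schneider(2018)]{PLS} R.~Paes~Leme and
  J.~Schneider. Contextual search via intrinsic volumes. In \emph{IEEE
    Symposium on Foundations of Computer Science}, 2018.
  arXiv:1804.03195.

\bibitem[Paouris and Pivovarov(2013)]{PP} G.~Paouris and
  P.~Pivovarov. Intrinsic volumes and linear contractions.
  \emph{Proc. American Mathematical Society}, 141, 2013.

\bibitem[Sahai and Mitter(2006)]{SM} A.~Sahai and S.~Mitter. The
  necessity and sufficiency of anytime capacity for stabilization of a
  linear system over a noisy communication link, Part II: vector
  systems. arXiv:cs/0610146, 2006.

\bibitem[Tallapragada et~al.(2015)]{TFC} P.~Tallapragada,
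  M.~Franceschetti, and J.~Cort\'es. Event-triggered control under
  time-varying rates and channel blackouts. arXiv:1503.07911, 2015.

\bibitem[Tanaka et~al.(2017)]{TKPM} T.~Tanaka, K.-K.~K. Kim,
  P.~A. Parrilo, and S.~K. Mitter. Semidefinite programming approach
  to Gaussian sequential rate-distortion trade-offs. \emph{IEEE
    Trans. Automatic Control}, 62(4), 2017.

\bibitem[Tatikonda and Mitter(2004)]{TM} S.~Tatikonda and S.~Mitter.
  Control under communication constraints. \emph{IEEE Trans. Automatic
    Control}, 49(7), 2004.

\bibitem[Wills(1973)]{Wills} J.~M. Wills. Zur Gitterpunktanzahl
  konvexer Mengen. \emph{Elemente der Mathematik}, 28, 1973.

\end{thebibliography}

\end{document}
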